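# On the complexity of computing higher-order $U$-statistics to statistical accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** For inference, it is enough to compute a $U$-statistic up to an error that is small next to its standard deviation. We ask when this is possible in time polynomial in the sample size $n$, for kernels of growing order $m$ that are products of factors with boundedly many arguments.

First, suppose that the decomposition graph of the kernel has bounded treewidth and $m=O(\log n)$. For any $C$, a deterministic polynomial-time algorithm then returns an exactly unbiased estimator within $n^{-C}$ standard deviations of the $U$-statistic, in root mean square, whenever the kernel has finite variance. This covers higher-order influence function estimators of logarithmic order.

Second, we show that order $\log n$ is the limit. Unless $k$-clique has a randomized fixed-parameter algorithm, no polynomial-time statistic can guarantee even *correlation* $n^{-C}$ with the $U$-statistic once $m/\log n\to\infty$, already when the graph is a forest of stars. Under this assumption, the same holds at any growing order for every decidable class of unbounded treewidth.

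Third, unless 3SAT with $s$ clauses has a randomized algorithm running in time $2^{s^{1-\delta}}$ for some $\delta>0$, the same holds at order $(\log n)^{1+\epsilon}$ even for products of univariate functions.

The lower bounds take the worst case over kernels, use i.i.d. uniform data, and apply to all algorithms. In these regimes, no polynomial-time unbiased estimator can guarantee a variance within a polynomial factor of that of the $U$-statistic.

## 1 Introduction

When the distribution $P$ is unrestricted, the $U$-statistic is the minimum-variance unbiased estimator of $\theta(P)=\mathbb E\,h(X_1,\dots,X_m)$ (Halmos, 1946; Hoeffding, 1948). Several modern procedures let its order grow with the sample size. Higher-order influence function (HOIF) estimators (Robins et al., 2008) and the debiased estimators of Chang and Kuchibhotla (2026) use orders of about $\log n$. Direct summation then takes $n^{\Theta(\log n)}$ steps.

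Chen, Liu and Zhang (2025) studied exact evaluation for kernels that factor into functions of few arguments. The cost of their algorithm is governed by the largest treewidth among the quotients of a graph attached to the kernel. For HOIFs this graph is a path, but its quotients have growing treewidth, so the exponent of $n$ grows with $m$. Under a standard complexity assumption, no exact algorithm avoids such growth (Flum and Grohe, 2004).

This leaves the statistical question open. An error of $o(\mathrm{sd}(U))$ does not affect the limit law of the standardized statistic, whereas hardness of exact counting concerns the last digits of the answer on an adversarial sample. We therefore ask: on an i.i.d. sample, for which kernels and up to which order can the performance of the complete $U$-statistic be attained in polynomial time?

### Main contributions

The table summarizes our results for factors with boundedly many arguments. Hypothesis 1 is the randomized form of $\mathrm{FPT}\ne\mathrm W[1]$. Hypothesis 2 says that 3SAT needs nearly exponential randomized time.

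| Decomposition graphs | Order allowed | Correlation with $U$ that polynomial time can guarantee | Assumption |
|---|---|---|---|
| bounded treewidth | $O(\log n)$ | $1-n^{-C}$, with no bias (Theorem 1) | none |
| all star forests | $\omega(\log n)$ | not even $n^{-C}$ (Theorem 2) | Hypothesis 1 |
| any class with a constructible member of each order | $(\log n)^{1+\epsilon}$ | not even $n^{-C}$ (Theorem 3) | Hypothesis 2 |
| any decidable class of unbounded treewidth | $\omega(1)$ | not even $n^{-C}$ (Theorem 4) | Hypothesis 1 |

- The main results are Theorems 2 and 3. Under Hypothesis 1, the threshold for kernels of treewidth at most $t$ is exactly of order $\log n$, for every fixed $t\ge1$. Under Hypothesis 2, no restriction on the graph moves it beyond $(\log n)^{1+\epsilon}$. To our knowledge, these are the first lower bounds against general algorithms for approximating such $U$-statistics at the scale of their sampling error.

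- Theorem 1 needs only the treewidth of the graph itself, not that of its quotients. It makes HOIF estimators of logarithmic order computable in polynomial time, with no added bias and a negligible increase in variance.

### Related Literature

#### Statistics and machine learning

Incomplete $U$-statistics (Blom, 1976; Shao, Xia and Zhang, 2025) save time by visiting fewer tuples, at a price in variance that depends on the degeneracy of the kernel. Kong and Valiant (2018) sum over increasing tuples by matrix multiplication. Chang and Kuchibhotla (2026) give a permutation-randomized polynomial-time estimator for matrix functionals that retains their theoretical guarantees. Our requirement is stronger: the variance of the complete statistic must be matched at every distribution.

#### Subgraph counting

The complexity of exact counting is described by Curticapean and Marx (2014) and Curticapean, Dell and Marx (2017). Gaspers (2026) bounds the exponent of the quotient method by $7k/48+o(k)$ for patterns with $k$ edges.

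Theorem 1 rests on color coding (Alon, Yuster and Zwick, 1995), balanced families of colorings (Alon and Gutner, 2010), and their combination with inclusion–exclusion (Amini, Fomin and Saurabh, 2012; Pratt, 2019). Hopkins and Steurer (2017) use color coding for signed sums in a particular random model. What we add there is a distribution-free variance bound. Faster algorithms approximate nonnegative path counts to relative error (Panolan et al., 2026; Koana, 2026), and we do not optimize the base of our exponential factor.

#### Hardness of approximation and decoding

The closest precedent for Theorem 3 is Meiburg (2023). He uses products of linear forms that concentrate near a hypercube to prove worst-case hardness of positive semidefinite permanents, and we borrow this idea. Hardness of a norm does not by itself exclude a correlated statistic of unknown scale, so we recover a hidden solution from the statistic instead. For this we use the method of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993), with isolation in the spirit of Valiant and Vazirani (1986) and Mulmuley, Vazirani and Vazirani (1987).

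### Notation and organization

We write $[m]=\{1,\dots,m\}$, $(n)_m=n(n-1)\cdots(n-m+1)$ and $\mathrm i=\sqrt{-1}$. The $L^p$ norm of a random variable is $\|\cdot\|_p$, and $\mathrm{He}_q$ is the monic Hermite polynomial of degree $q$. A constant has correlation zero with everything. When we assume that a function tends to infinity, we mean that it dominates a computable, nondecreasing, unbounded function.

Section 2 defines the problem. Section 3 gives the algorithm and Section 4 the lower bounds. Section 5 treats two applications, and Section 6 concludes. The longer proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 $U$/$V$-Statistics and Decomposable Kernels

Let $X_1,\dots,X_n$ be i.i.d. with law $P$, and let $h$ be a real kernel of order $m\le n$ with $\mathbb E h^2<\infty$. It need not be symmetric. For $B\subseteq[n]$, put
$$
U=\frac1{(n)_m}\sum_{l_1,\dots,l_m\text{ distinct}}h(X_{l_1},\dots,X_{l_m}),\qquad
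V_B=\sum_{l_1,\dots,l_m\in B}h(X_{l_1},\dots,X_{l_m}).
$$

**Definition 1** (Chen, Liu and Zhang, 2025). A *signature* of order $m$ is a list $\mathcal A=(A_1,\dots,A_K)$ of tuples that together cover $[m]$. A kernel has signature $\mathcal A$ if $h(x)=\prod_k h_k(x[A_k])$. The *decomposition graph* $G_{\mathcal A}$ has vertex set $[m]$ and joins two indices when they share a tuple.

By their Proposition 1, given an optimal elimination ordering, $V_B$ can be evaluated in $O((K+m)\,n^{\operatorname{tw}(G_{\mathcal A})+1})$ operations.

**Example 1.** The *chain* $\prod_j h_j(x_j,x_{j+1})$ has treewidth one. So does a *star forest*, in which each factor joins a center to one of its leaves. A *product kernel* $\prod_j h_j(x_j)$ has treewidth zero. It can be written with any signature of order $m$, by placing each factor in a tuple that contains its index.

### 2.2 Statistical Accuracy

Our lower bounds concern correlation, because it is implied by both natural notions of accuracy.

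**Lemma 1.** *Let $\operatorname{Var}U>0$, and let $\hat u$ be a possibly randomized statistic with finite variance.*

1. *If $\mathbb E(\hat u-U)^2\le\varepsilon^2\operatorname{Var}U$ with $\varepsilon<1$, then $\operatorname{Corr}(\hat u,U)\ge\sqrt{1-\varepsilon^2}$.*
2. *If the sample space is finite and $\hat u$ is unbiased for $\theta(P)$ at every $P$, then $\operatorname{Corr}(\hat u,U)=\sqrt{\operatorname{Var}U/\operatorname{Var}\hat u}$.*

*Proof.* In the first case $2\operatorname{Cov}(\hat u,U)\ge(1-\varepsilon^2)\operatorname{Var}U+\operatorname{Var}\hat u$, and the AM–GM inequality applies. In the second, completeness of the multinomial family gives $\mathbb E(\hat u\mid\text{counts})=U$. Hence $\operatorname{Cov}(\hat u,U)=\operatorname{Var}U$. ∎

A *problem* is a pair $(\mathfrak A,m(\cdot))$. Here $\mathfrak A$ is a decidable class of signatures whose tuples are distinct and of bounded length. The function $m(n)\le n$ is nondecreasing and computable in polynomial time. An algorithm receives a signature in $\mathfrak A$ of order at most $m(n)$, together with the values of its factors on the sample. These values and the output are rational, and time means worst-case bit complexity.

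**Definition 2.** A problem is *tractable* if, for every $C$, some deterministic polynomial-time algorithm returns a statistic $\hat u$ with
$$
\mathbb E\hat u=\theta(P),\qquad \mathbb E(\hat u-U)^2\le n^{-C}\operatorname{Var}U
$$
for all admissible kernels and all $P$. It is *intractable* if, for every $C$, no randomized polynomial-time algorithm achieves $\operatorname{Corr}(\hat u,U)\ge n^{-C}$ for all large $n$ and all admissible $(h,P)$ with $\operatorname{Var}U>0$.

### 2.3 Complexity Assumptions

**Hypothesis 1.** No bounded-error randomized algorithm decides whether an $N$-vertex graph has a $k$-clique in time $f(k)N^{O(1)}$, with $f$ computable.

**Hypothesis 2.** For every $\delta>0$, no bounded-error randomized algorithm decides 3SAT with $s$ clauses in time $O(2^{s^{1-\delta}})$.

We assume neither the Exponential Time Hypothesis nor its gap version. For the use of bounds like Hypothesis 2 in their place, see MIT Hardness Group et al. (2026).

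## 3 An Algorithm for Orders up to $\log n$

Let $\bar h$ be the symmetrization of $h$. For a weight function $w$ on the $m$-subsets $I$ of $[n]$, put
$$
U_w=\binom nm^{-1}\sum_I w(I)\,\bar h(X_I).
$$
The first observation is that $w$ only needs to be close to one on average.

**Lemma 2.** *Suppose that $w$ has average $1$ and $(w-1)^2$ has average at most $\varepsilon^2$. Then, for every $h$ and $P$ with $\mathbb Eh^2<\infty$,*
$$
\mathbb EU_w=\theta(P),\qquad \mathbb E(U_w-U)^2\le\varepsilon^2\operatorname{Var}U,\qquad \operatorname{Var}U_w\le(1+\varepsilon^2)\operatorname{Var}U. \tag{1}
$$

For a coloring $\chi:[n]\to[m]$, let $1_\chi(I)$ indicate that $\chi$ is injective on $I$.

**Lemma 3.** *Let $0<\varepsilon\le1$ and $R=\lceil4m^m/(m!\,\varepsilon^2)\rceil$. In $O(2^mm^2R^2n)$ operations one can deterministically find colorings $\chi_1,\dots,\chi_R$ such that $\sum_r1_{\chi_r}$, rescaled to have average one, satisfies the assumptions of Lemma 2.*

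Both lemmas are proved in Appendix A.

**Algorithm 1.**

1. Construct the colorings of Lemma 3. They depend only on $(n,m,\varepsilon)$.
2. Return
$$
\widetilde U=\frac{\sum_{r=1}^R\sum_{S\subseteq[m]}(-1)^{m-|S|}\,V_{\chi_r^{-1}(S)}}{m!\sum_{r=1}^R\prod_{c=1}^m|\chi_r^{-1}(c)|}.
$$

**Theorem 1.** *The statistic $\widetilde U$ satisfies (1) whenever $\mathbb Eh^2<\infty$. It uses $O((2e)^m\varepsilon^{-2})$ $V$-statistics of the original kernel. For a kernel with signature $\mathcal A$ and an optimal elimination ordering, step 2 therefore takes*
$$
O\big((2e)^m\varepsilon^{-2}(K+m)\,n^{\operatorname{tw}(G_{\mathcal A})+1}\big)
$$
*operations. In particular, $(\mathfrak A,m(\cdot))$ is tractable if $\mathfrak A$ has bounded treewidth and $m(n)=O(\log n)$.*

*Proof.* By inclusion–exclusion, the sum over $S$ retains exactly the tuples that use all $m$ colors. Such tuples have distinct entries, and the denominator counts them. Thus $\widetilde U=U_w$ for the weight of Lemma 3. The operation count follows from $m^m/m!\le e^m$.

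For bounded treewidth, an optimal ordering can be found in polynomial time (Arnborg, Corneil and Proskurowski, 1987). With rational inputs and $\varepsilon=n^{-\lceil C\rceil}$, all numbers that occur have polynomial length. ∎

**Remark 1.** The error cannot in general be reduced to zero. If the graphs of $\mathfrak A$ contain arbitrarily large matchings, as chains do, then exact evaluation can count $k$-matchings. This is $\#\mathrm W[1]$-hard (Curticapean, 2013). Under Hypothesis 1, it is therefore impossible in polynomial time whenever $m(n)\to\infty$.

## 4 Lower Bounds on the Order and the Treewidth

In all three theorems, the hard distribution is uniform on $[N]\times\{\pm1\}$ with $N\le n^{1/4}$.

**Theorem 2.** *Assume Hypothesis 1. If $\mathfrak A$ contains all star forests and $m(n)/\log n\to\infty$, then $(\mathfrak A,m(\cdot))$ is intractable.*

**Theorem 3.** *Assume Hypothesis 2. Suppose that a member of $\mathfrak A$ of any given order $m$ can be constructed in time $m^{O(1)}$. If $m(n)\ge(\log n)^{1+\epsilon}$ for some $\epsilon>0$ and all large $n$, then $(\mathfrak A,m(\cdot))$ is intractable. This holds even if only product kernels are admitted.*

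**Theorem 4.** *Assume Hypothesis 1. If $\mathfrak A$ has unbounded treewidth and $m(n)\to\infty$, then $(\mathfrak A,m(\cdot))$ is intractable.*

Combining Theorems 1 and 2 with Lemma 1 gives the threshold.

**Corollary 1.** *Assume Hypothesis 1 and fix $t\ge1$. Consider kernels with at most $t+1$ arguments per factor and treewidth at most $t$.*

1. *If $m(n)=O(\log n)$, then for every $C$ some polynomial-time unbiased estimator always has variance at most $(1+n^{-C})\operatorname{Var}U$.*
2. *If $m(n)/\log n\to\infty$, then for no $C$ does a polynomial-time unbiased estimator always have variance at most $n^C\operatorname{Var}U$.*

The proofs of Theorems 2–4 are in Appendices B–E. The following example shows the mechanism.

**Example 2.** For $G\sim N(x,1)$, the unbiased estimator of $\cos(yx)$ is $e^{y^2/2}\cos(yG)$. The cosine is a limit of products of real affine functions, so a $U$-statistic with a product kernel can imitate this estimator.

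The exponent $y^2/2$ is quadratic in the frequency. Two cosines in the same coordinate give an estimator of size about $e^{2y^2}$. Two cosines in different coordinates give only $e^{y^2}$. In Theorem 2 this effect forces disconnected stars to agree on the vertices of a clique.

In Theorem 3 we expand $\prod_i\cos(yx_i)$ into waves indexed by $s\in\{\pm1\}^N$. Multiplying by a homogeneous polynomial $\Phi$ gives wave $s$ an amplitude nearly proportional to $|\Phi(s)|$. We choose $\Phi$ so that large cuts of a graph dominate.

In both cases, any statistic correlated with $U$ has a large coefficient at a solution, and this coefficient can be found.

**Remark 2.** The lower bounds concern reproducing $U$ and estimating $\theta$ without bias. They do not say that biased estimation of $\theta$ is hard.

## 5 Examples

### 5.1 Application 1: Higher-Order Influence Functions

Let $X=(Z,A,Y)$ consist of covariates, treatment and outcome, and let $\phi$ be a dictionary of dimension $k$. In the formulation of Chen, Liu and Zhang (2025, Section 4.1), with each $U$-statistic taken as an average, the HOIF estimator $\hat\tau_m$ is the $U$-statistic with kernel
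$$
h=\sum_{j=2}^m(-1)^jA_1\phi(Z_1)^\top\prod_{s=3}^j\big\{A_s\phi(Z_s)\phi(Z_s)^\top-\mathbb I\big\}\,\phi(Z_2)Y_2 .
$$
Let $\bar a_B$, $\bar b_B$ and $\widehat\Sigma_B$ be the averages of $A\phi$, $\phi Y$ and $A\phi\phi^\top$ over a nonempty set $B$. Then
$$
V_B=|B|^m\,\bar a_B^\top\sum_{j=0}^{m-2}(\mathbb I-\widehat\Sigma_B)^j\,\bar b_B .
$$
This takes $O(mnk)$ operations by matrix–vector products, so Theorem 1 gives the following.

**Corollary 2.** *Suppose that $\mathbb Eh^2<\infty$. Given the colorings, $O((2e)^m\varepsilon^{-2}mnk)$ operations produce an estimator $\tilde\tau_m$ with*
$$
\mathbb E\tilde\tau_m=\mathbb E\hat\tau_m,\qquad \mathbb E(\tilde\tau_m-\hat\tau_m)^2\le\varepsilon^2\operatorname{Var}\hat\tau_m .
$$
*With $\varepsilon=1/\log n$, the total cost including the colorings is $n^{O(1)}k$ for $m=O(\log n)$ and $n^{1+o(1)}k$ for $m=o(\log n)$.*

With this choice of $\varepsilon$, every rate in mean square and every limit law for the standardized $\hat\tau_m$ carries over to $\tilde\tau_m$.

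### 5.2 Application 2: Powers of a Mean Matrix

Let $M_1,\dots,M_n$ be i.i.d. symmetric matrices of size $m+1$, and let $\theta=\{(\mathbb EM_1)^m\}_{1,m+1}$. The kernel is $(M_1\cdots M_m)_{1,m+1}$, and its $V$-statistics are entries of matrix powers. For $m=O(\log n)$, Theorem 1 gives an unbiased polynomial-time estimator of nearly minimum variance.

If the matrices are tridiagonal, the kernel equals $\prod_j(M_j)_{j,j+1}$, which is an arbitrary product kernel. Under Hypothesis 2 and for $m\ge(\log n)^{1+\epsilon}$, no polynomial-time unbiased estimator therefore has variance at most $n^C\operatorname{Var}U$ at every distribution.

## 6 Concluding Remarks

Under Hypothesis 1, logarithmic order is the exact limit of efficient unbiased estimation in polynomial time over all kernels of treewidth at most $t$, for each $t\ge1$. HOIF estimators of order $O(\log n)$ fall within this limit. Our results are asymptotic, and we make no claim about running times at practical sample sizes.

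Two questions remain. For chains and product kernels, the range between $\omega(\log n)$ and $(\log n)^{1+\epsilon}$ is undecided. Also, our hard chains use different factors at different positions. We do not know whether the particular HOIF kernel is hard beyond logarithmic order.

---

# SUPPLEMENTARY MATERIAL

## A Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Unbiasedness is immediate. Write the Hoeffding decomposition as $\bar h(X_I)=\sum_{S\subseteq I}h_{|S|}(X_S)$. Terms with different $S$ are orthogonal. Let $\sigma_r^2=\mathbb Eh_r^2$.

Let $I$ be a uniform $m$-subset. For $|S|=r$, put $\pi_r=\Pr(S\subseteq I)=\binom mr/\binom nr$. Then
$$
\operatorname{Var}U=\sum_{r\ge1}\sigma_r^2\binom mr\pi_r,\qquad
\mathbb E(U_w-U)^2=\sum_{r\ge1}\sigma_r^2\sum_{|S|=r}\big(\mathbb E_I[(w-1)1_{S\subseteq I}]\big)^2 .
$$
By Cauchy–Schwarz, the inner sum is at most
$$
\pi_r\sum_{|S|=r}\mathbb E_I[(w-1)^21_{S\subseteq I}]\le\pi_r\binom mr\varepsilon^2 .
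$$
This proves the second claim. Averaging $U_w$ over permutations of the sample gives $U$. Hence $U_w-U$ is uncorrelated with $U$, and the third claim follows. ∎

*Proof of Lemma 3.* Inner products here are averages over $m$-subsets. Put $p=m!/m^m$. Given $\chi_1,\dots,\chi_{r-1}$, let $\Delta=\sum_{t<r}(1_{\chi_t}-p)$. A uniformly random coloring satisfies
$$
\mathbb E_\chi\|\Delta+1_\chi-p\|^2=\|\Delta\|^2+p(1-p).
$$
We fix the colors one point at a time, never increasing the conditional expectation of this squared norm. Since $1_\chi^2=1_\chi$, the squared norm is affine in $\langle1,1_\chi\rangle$ and the $\langle1_{\chi_t},1_\chi\rangle$. Their conditional expectations are computed as follows.

- The number $\binom nm\langle1_{\chi_t},1_\chi\rangle$ is the permanent of the $m\times m$ table with entries $|\chi_t^{-1}(a)\cap\chi^{-1}(b)|$. Its rows are independent, so its expectation is the permanent of the expected table. Ryser's formula evaluates this in $O(2^mm)$ operations.
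- Suppose that $n_c$ points have received color $c$ and $u$ points are uncolored. The expectation of $\binom nm\langle1,1_\chi\rangle$ is then $\sum_{S\subseteq[m]}(u)_{|S|}m^{-|S|}\prod_{c\notin S}n_c$.

There are $Rnm$ evaluations, each costing $O(2^mmR)$. At the end, $v=(Rp)^{-1}\sum_r1_{\chi_r}$ satisfies $\|v-1\|^2\le1/(Rp)\le\varepsilon^2/4$. Its average $\bar v$ is therefore at least $1/2$, and $\|v/\bar v-1\|\le2\|v-\bar v\|\le\varepsilon$. ∎

## B Preparatory Materials

### B.1 Labeled Signs

From now on, $X_l=(J_l,\sigma_l)$ is uniform on $[N]\times\{\pm1\}$, and $n\ge N^4$. *Group* $i$ consists of the $n_i$ observations with label $i$. Put $\nu=n/N$, and let $G_i$ be the sum of the signs in group $i$ divided by $\sqrt{n_i}$. By the Chernoff bound, the event
$$
\mathcal E=\{|n_i/\nu-1|\le n^{-1/4}\text{ for all }i\}
$$
fails with probability at most $2N\exp(-n^{1/4}/3)$.

We work with $\widehat U=n^{-m}(n)_mU$, which has the same correlations as $U$. Define
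$$
e_i(X)=N\,1\{J=i\},\qquad \xi_i(X)=\sqrt{nN}\,\sigma\,1\{J=i\}.
$$
Let $\Sigma_{i,q}$ be the sum of $\sigma_{l_1}\cdots\sigma_{l_q}$ over ordered tuples of distinct members of group $i$. Define a linear map on polynomials in two variables by
$$
\mathcal L_i(e^p\xi^q)=\nu^{-p-q/2}(n_i-q)_p\,\Sigma_{i,q}.
$$

Suppose that $h$ is a product kernel whose factors are linear combinations of the $e_i$ and $\xi_i$. Let $F$ be the product of these factors, regarded as a commutative polynomial. Since the groups are disjoint, expansion into monomials gives
$$
\widehat U=(\mathcal L_1\otimes\cdots\otimes\mathcal L_N)F. \tag{2}
$$
This extends by linearity to sums of such kernels.

In particular, $\mathcal L_i\xi=\sqrt{n_i/\nu}\,G_i$. For large $n$, conditionally on labels in $\mathcal E$, this variable has $L^2$ norm at least $1/2$ and $L^4$ norm at most $2$.

For even $T$ and $y>0$, we imitate the cosine by
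$$
g(e,\xi)=\frac12\sum_{s=\pm1}\Big(e+\frac{\mathrm isy\xi}T\Big)^T=\prod_{t=1}^T(e+z_t\xi),\qquad z_t=\frac yT\cot\frac{(2t-1)\pi}{2T}. \tag{3}
$$
The factorization follows from $\operatorname{Re}(1+\mathrm ix)^T=(1+x^2)^{T/2}\cos(T\arctan x)$. The $z_t$ are real, and $|z_t|\le y$.

**Negligible errors.** Every kernel below has $(\log n)^{O(1)}$ factors, each bounded by $n^{O(1)}$. Each is odd in the sign of one argument, and each satisfies $\|\widehat U\|_2\ge1/n$ in the cases we analyze.

To obtain rational inputs, truncate the factor values toward zero after $n$ binary places. This preserves oddness, so $\mathbb EU=0$. Since $|h|\le\exp((\log n)^{O(1)})$, truncating and discarding $\mathcal E^c$ together change $\widehat U$ by at most $\exp(-n^{1/5})\|\widehat U\|_2$ in $L^2$, for large $n$. We include both errors in the remainder of Lemma 6 without further comment.

### B.2 The Gaussian Counterpart

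Let $G,G'$ be independent standard normal variables, and let $Z$ be complex standard normal with $\mathbb E|Z|^2=1$. For an entire function $f$ of exponential type, put $\mathcal Wf=\mathbb E[f(G+\mathrm iG')\mid G]$. Then $\mathcal Wx^q=\mathrm{He}_q(G)$. Orthogonality and Nelson's hypercontractive inequality (Janson, 1997, Chapter 5) give
$$
\|\mathcal Wf\|_2^2=\mathbb E|f(Z)|^2,\qquad \|\mathcal Wf\|_4^2\le\mathbb E|f(\sqrt3Z)|^2. \tag{4}
$$
We call $\mathcal W[f(1,\cdot)]$ the *Gaussian counterpart* of $\mathcal L_if$.

**Lemma 4.** *Let $2\le D\le n^{1/4}$. Let $f_1,\dots,f_4$ be polynomials in $(e,\xi)$ of degree at most $D$, each with coefficients of total absolute value at most $D^D$. On $\mathcal E$,*
$$
\Big|\mathbb E\Big[\prod_j\mathcal L_if_j\,\Big|\,\text{labels}\Big]-\mathbb E\prod_j\mathcal W[f_j(1,\cdot)]\Big|\le D^{O(D)}n^{-1/4}.
$$

*Proof.* Multiplying $\Sigma_{i,q}$ by the sum of the signs gives $\Sigma_{i,q+1}+q(n_i-q+1)\Sigma_{i,q-1}$. Hence $n_i^{-q/2}\Sigma_{i,q}=P_q(G_i)$, where $P_0=1$, $P_1=x$ and
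$$
P_{q+1}=xP_q-q\{1-(q-1)/n_i\}P_{q-1}.
$$
Comparing with the Hermite recurrence, the coefficients of $P_q$ and $\mathrm{He}_q$ differ by at most $D^{O(D)}/n_i$ for $q\le D$.

On $\mathcal E$, for $p+q\le D$, we have $\mathcal L_i(e^p\xi^q)=\{1+O(Dn^{-1/4})\}P_q(G_i)$, where the prefactor depends only on the labels. Finally, expand the powers of $G_i$ and separate the pairings. This shows that its moments of order at most $4D$ differ from the normal moments by at most $D^{O(D)}/n_i$. Expanding the product proves the claim. ∎

**Lemma 5.** *Let $p(x)=\prod_j(1+\mathrm i\vartheta_jx)$ with real $\vartheta_j$. Put $\omega=\sum_j\vartheta_j$ and $\Delta=\sum_j\vartheta_j^2$. Let $b\ge0$ be an integer, and suppose that $\eta^2:=\Delta(1+b+\omega^2)\le1/100$. Then*
$$
\frac{e^{-\omega^2/2}}{\sqrt{b!}}\,\mathcal W\big[p(x)(x+\mathrm i\omega)^b\big]-\frac{e^{\mathrm i\omega G}\,\mathrm{He}_b(G)}{\sqrt{b!}}
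$$
*has $L^2$ norm $O(\eta)$ and $L^4$ norm $O(3^{b/2}\eta)$, with absolute constants.*

*Proof.* For complex $u$,
$$
|(1+u)e^{-u}-1|\le\int_0^{|u|}te^t\,dt\le e^{|u|^2}-1,
$$
because $e^t\le2e^{t^2}$. Thus $E(x)=p(x)e^{-\mathrm i\omega x}$ satisfies $|E(x)-1|\le e^{\Delta|x|^2}-1$.

Shifting the mean of $G'$ gives
$$
\mathcal W[e^{\mathrm i\omega x}f(x+\mathrm i\omega)]=e^{\omega^2/2}e^{\mathrm i\omega G}\,\mathcal Wf .
$$
The difference in the lemma therefore equals $e^{\mathrm i\omega G}\mathcal Wf$, with $f(u)=u^b\{E(u-\mathrm i\omega)-1\}/\sqrt{b!}$.

Weighting by $|Z|^{2b}/b!$ turns $|Z|^2$ into a $\mathrm{Gamma}(b+1)$ variable. For $t\in\{1,\sqrt3\}$, use $|tZ-\mathrm i\omega|^2\le6|Z|^2+2\omega^2$, and $(e^v-1)^2\le e^{2v}-1$ for $v\ge0$. This gives
$$
\mathbb E|f(tZ)|^2\le t^{2b}\big\{e^{4\Delta\omega^2}(1-12\Delta)^{-b-1}-1\big\}=O(t^{2b}\eta^2).
$$
Now apply (4). ∎

### B.3 Decoding a Correlated Statistic

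Declare some labels *active*. Let $\Omega$ consist of all the labels $J_l$ and the signs in the inactive groups.

Let $\mathcal B$ be a finite alphabet. On $\mathcal E$, each active group $i$ is equipped with complex functions $\varphi_{i,b}$ of its signs, for $b\in\mathcal B$, computable to any precision in polynomial time. Assume that, conditionally on $\Omega$, their Gram matrix has eigenvalues at most $\lambda$, where $\lambda\ge1$. For a word $a$ indexed by the active labels, put $\varphi_a=\prod_i\varphi_{i,a_i}$.

**Lemma 6.** *Suppose that $\mathbb E\widehat U=0$, and that a statistic $\hat u$ computable in randomized time $\tau$ has $\operatorname{Corr}(\hat u,\widehat U)\ge\rho>0$. Suppose also that*
$$
\widehat U=\sum_{a\in\mathcal S}c_a(\Omega)\varphi_a+\mathcal R,
$$
*where the $c_a$ vanish outside $\mathcal E$ and, for some $Q\ge1$,*
$$
\sum_{a\in\mathcal S}\big(\|c_a\|_2+\|c_a\varphi_a\|_4\big)\le Q\|\widehat U\|_2,\qquad \|\mathcal R\|_2\le\frac\rho{12}\|\widehat U\|_2 .
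$$
*Then, without knowing $\mathcal S$ or the $c_a$, one can produce a list of words that meets $\mathcal S$ with probability at least $1/2$. The time is bounded by a fixed polynomial in $\tau,n,|\mathcal B|,Q,\lambda^N$ and $1/\rho$.*

*Proof.* Normalize $\|\widehat U\|_2=1$, and write $H=\widehat U-\mathcal R$. Then $\|H\|_4\le Q$.

**Step 1: a bounded statistic.** Let $u_0$ be the output of one independent run, and put $B=\hat u-u_0$. By Chebyshev's inequality, $\|B\|_2\le3\,\mathrm{sd}(\hat u)$ with probability at least $3/4$ over $u_0$. Fix such a $u_0$. Then
$$
|\mathbb E[BH]|\ge(\rho/3-\rho/12)\|B\|_2=(\rho/4)\|B\|_2 .
$$
Let $B_t$ be $B$ clipped to $[-t,t]$. The inequalities of Hölder and Markov give
$$
|\mathbb E[(B-B_t)H]|\le\|B\|_2\,Q\,\Pr(|B|>t)^{1/4}\le\|B\|_2\,Q\,(\|B\|_2/t)^{1/2}.
$$
Put $t_0=(8Q/\rho)^2\|B\|_2$, and let $t$ be a power of two in $[t_0,2t_0]$. Then $\psi=B_t/t$ satisfies
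$$
|\psi|\le1,\qquad |\mathbb E[\psi H]|\ge\rho^3/(1024Q^2).
$$
The statistic $\hat u$ is nonconstant. Its values have at most $\tau$ bits, and each has probability at least $(2N)^{-n}2^{-\tau}$. Hence $|\log\|B\|_2|=O(\tau+n\log 2N)$, and we can try every candidate for $t$.

**Step 2: a large coefficient.** Put $\kappa=\rho^3/(2048Q^3)$. By Cauchy–Schwarz,
$$
|\mathbb E[\psi H]|\le\sum_{a\in\mathcal S}\|c_a\|_2\,\|1_{\mathcal E}\,\mathbb E(\psi\varphi_a\mid\Omega)\|_2 .
$$
So for some $a\in\mathcal S$ the last norm is at least $2\kappa$. On $\mathcal E$ we have $|\mathbb E(\psi\varphi_a\mid\Omega)|^2\le\lambda^N$. Therefore, with probability at least $\zeta:=\kappa^2\lambda^{-N}$, a random $\Omega$ lies in $\mathcal E$ and satisfies $|\mathbb E(\psi\varphi_a\mid\Omega)|\ge\kappa$. We try $O(1/\zeta)$ independent values of $\Omega$, and condition on a successful one.

**Step 3: the search.** For a prefix $b\in\mathcal B^j$, let $\varphi_b$ be the product over the first $j$ active groups. Define
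$$
\mu(b)=\mathbb E\,\big|\mathbb E(\psi\varphi_b\mid\text{signs of the later groups})\big|^2 .
$$
The Gram bound gives $\sum_{b\in\mathcal B^j}\mu(b)\le\lambda^N$. By Cauchy–Schwarz, every prefix of $a$ has $\mu(b)\ge\zeta$.

Moreover, $\mu(b)=\mathbb E[\psi\varphi_b\,\overline{\psi'\varphi_b'}]$, where the primes mean that the first $j$ groups and the algorithm's coins are resampled. This product has second moment at most $\lambda^{2N}$. Thus polynomially many runs estimate $\mu(b)$ to within $\zeta/4$, with any inverse-polynomial failure probability.

Extend prefixes one letter at a time, keeping those whose estimate is at least $3\zeta/4$. If all estimates are accurate, at most $2\lambda^N/\zeta$ prefixes survive at each length, and $a$ survives to the end. Abort any search that exceeds this bound. With suitable numbers of trials, Steps 2 and 3 together fail with probability at most $1/4$. ∎

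### B.4 Isolation

**Lemma 7.** *Let $\mathcal F\subseteq V_1\times\cdots\times V_k$ be nonempty, with $|V_j|\le N_0$. Without knowing $\mathcal F$, one can randomly delete elements of the $V_j$ so that exactly one member of $\mathcal F$ survives with probability at least $\{8(\log_2N_0+2)\}^{-k}$.*

*Proof.* For each $V_j$ in turn, choose $r$ uniformly from $[\lceil\log_2N_0\rceil+1]$, and keep each element with probability $2^{-r}$. Suppose that the surviving tuples have $q\ge1$ different $j$th coordinates. One choice of $r$ satisfies $2q\le2^r<4q$. For that choice, exactly one of the $q$ values is kept with probability at least $1/8$. ∎

The reciprocal of this probability is at most $f(k)N_0$ for a computable $f$. Since proposed solutions can be checked, it suffices in Appendices C and D to find a solution when it is unique.

## C Proof of Theorem 4

Consider the following problem. We are given $\mathcal A\in\mathfrak A$, of order $m$, and a host graph with disjoint vertex classes $V_1,\dots,V_m$. We must choose one vertex from each class so that every edge of $G_{\mathcal A}$ is mapped to a host edge. When $\mathfrak A$ has unbounded treewidth, this problem is $\mathrm W[1]$-hard with parameter $\mathcal A$ (Grohe, 2007). By Lemma 7, assume that there is a unique solution $Y$.

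Suppose that a polynomial-time algorithm achieves correlation $\rho=n^{-C}$. Use the host vertices as labels, and put $n=N^4$. Add unused labels so that $N$ is large in terms of $\mathcal A$; in particular, $m\le m(n)$. Define
$$
h(x_1,\dots,x_m)=\prod_{j=1}^m\Big(\sum_{i\in V_j}\xi_i(x_j)\Big)\prod_{\{j,j'\}\in E(G_{\mathcal A})}1\{J(x_j)\text{ is adjacent to }J(x_{j'})\}.
$$
This kernel has signature $\mathcal A$, because every edge lies in a tuple. By (2), $\widehat U=\prod_{i\in Y}\mathcal L_i\xi$.

Apply Lemma 6 with all labels active, $\varphi_{i,0}=1$, $\varphi_{i,1}=G_i$ and $\lambda=1$. Let $\mathcal S$ consist of the indicator word of $Y$, with coefficient $1_{\mathcal E}\prod_{i\in Y}\sqrt{n_i/\nu}$. The norm bounds for $\mathcal L_i\xi$ allow $Q=4^{m+1}$.

We thus find $Y$ in time $f(\mathcal A)$ times a fixed polynomial in the size of the host graph. This contradicts Hypothesis 1. ∎

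## D Proof of Theorem 2

Suppose that a polynomial-time algorithm achieves correlation $\rho=n^{-C}$. We use it to find a $k$-clique, $k\ge3$, in a $k$-partite graph with classes $V_1,\dots,V_k$. The general clique problem reduces to this case by taking $k$ copies of the vertex set. By Lemma 7, assume that the clique is unique. Write $k_2=\binom k2$.

**Step 1: the local estimate.** Put $\Gamma_{i,j}=\mathcal L_i(g^j)$, with $g$ as in (3). By Lemma 5 with $b=0$, its Gaussian counterpart converges in $L^4$, as $T\to\infty$, to
$$
2^{-j}\sum_{s\in\{\pm1\}^j}e^{\omega_s^2/2}e^{\mathrm i\omega_sG},\qquad\omega_s=y(s_1+\dots+s_j).
$$
For $1\le j<k$, this equals $2^{-j}e^{j^2y^2/2}\{2\cos(jyG)+O(2^ke^{-y^2})\}$. As $y\to\infty$, the $L^2$ and $L^4$ norms of $2\cos(jyG)$ tend to $\sqrt2$ and $6^{1/4}$.

Choose first $y$ and then $T$ sufficiently large in terms of $k$ and $C$. By Lemma 4, for large $n$ and conditionally on labels in $\mathcal E$,
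$$
2^{-j}e^{j^2y^2/2}\le\|\Gamma_{i,j}\|_2\le\|\Gamma_{i,j}\|_4\le2\cdot2^{-j}e^{j^2y^2/2}\qquad(1\le j<k). \tag{5}
$$
We also require of $y$ that
$$
2^{k^2}e^{-y^2}\le2^{-k(k_2+8C+1)}. \tag{6}
$$
All these choices are computable from $k$.

**Step 2: the kernel.** Let $N_0$ be an upper bound on the number of vertices plus edges, chosen large in terms of $k$. Put
$$
\ell=\lceil(\log_2N_0)/k\rceil,\qquad N=N_0^2,\qquad n=N^4 .
$$
The labels are the edges, the pairs $(v,r)$ with $v$ a vertex and $r\in[\ell]$, and enough unused labels to make $N$ in total.

For each pair of classes there is one star. Its center $x$ carries the factor $\sum_f\xi_f(x)$, summed over the edges $f$ between the two classes. The star has $2\ell T$ leaves, indexed by a choice of one of the two classes, by $r\in[\ell]$, and by $t\in[T]$. The factor joining $x$ to such a leaf $x'$ is
$$
(e_{(v,r)}+z_t\,\xi_{(v,r)})(x'),
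$$
where $v$ is the endpoint of the edge $J(x)$ in the chosen class. It is zero if $J(x)$ is not an edge between the two classes. We absorb the center's factor into one leaf factor.

This is a star forest of order $m=k_2(1+2\ell T)=O_k(\log n)$. Since $m(n)/\log n\to\infty$, we have $m\le m(n)$ once $N_0$ is large in terms of $k$.

Let $Y$ range over the selections of one edge for each pair of classes. Let $d_Y(v)$ be the number of selected edges at $v$. By (2),
$$
\widehat U=\sum_Y\ \prod_{f\in Y}\mathcal L_f\xi\ \prod_{r=1}^\ell\prod_v\Gamma_{(v,r),\,d_Y(v)}. \tag{7}
$$
Given the labels, the factors within one term are independent. Different terms are orthogonal, because they involve different sets of edge groups.

**Step 3: the clique dominates.** Within each class the degrees $d_Y(v)$ sum to $k-1$. Hence $\sum_vd_Y(v)^2=k(k-1)^2$ if $Y$ is the clique, and this sum is smaller by at least $2$ otherwise. Put
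$$
\Lambda=2^{-k(k-1)}e^{k(k-1)^2y^2/2}.
$$
By (5), conditionally on labels in $\mathcal E$:

- the clique term has $L^2$ norm at least $2^{-k_2}\Lambda^\ell$;
- the clique term has $L^4$ norm at most $2^{k_2}(2^k\Lambda)^\ell$;
- every other term has $L^2$ norm at most $2^{k_2}(2^{k^2}e^{-y^2}\Lambda)^\ell$.

Orthogonality gives $\|\widehat U\|_2\ge2^{-k_2-1}\Lambda^\ell$. There are at most $N_0^{k_2}$ other terms. By (6), their total $L^2$ norm on $\mathcal E$ is at most
$$
4^{k_2+1}N_0^{-8C-1}\|\widehat U\|_2\le(\rho/24)\|\widehat U\|_2 ,
$$
since $\rho=N_0^{-8C}$ and $N_0$ is large.

**Step 4: decoding.** Make the edge labels active, with $\varphi_{f,0}=1$, $\varphi_{f,1}=G_f$ and $\lambda=1$. On $\mathcal E$, the clique term of (7) is $c(\Omega)\varphi_a$, where $a$ is the indicator word of the clique's edges. By (5), $\|c\|_2\le2^{k_2}(2^k\Lambda)^\ell$. Lemma 6 therefore applies with
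$$
Q=4^{k_2+1}2^{k\ell}\le4^{k_2+1}2^kN_0 .
$$
It finds the clique in time $f(k)N_0^{O(1)}$, where the exponent does not depend on $k$. This contradicts Hypothesis 1. ∎

## E Proof of Theorem 3

We use the quasilinear PCP theorem (Dinur, 2007) and the standard linear-size reductions to bounded-degree Max-Cut (Papadimitriou and Yannakakis, 1991; Berman and Karpinski, 1999). Together they give constants $d_0,\gamma>0$ and a polynomial-time map with the following property. A 3SAT formula with $s_0$ clauses is sent to an integer $c$ and a graph with $N\le s_0(\log s_0)^{O(1)}$ vertices and maximum degree at most $d_0$. The maximum cut $\mathrm{OPT}$ is at least $c$ if the formula is satisfiable, and is less than $c-\gamma N$ otherwise.

It therefore suffices to find a cut of size at least $\mathrm{OPT}-\gamma N$ in time $2^{O(N^{1-\alpha})}$, for some $\alpha>0$.

Suppose that a polynomial-time algorithm achieves correlation $\rho=n^{-C}$. We may assume that $\epsilon\le1$. Fix a rational $\alpha\in(0,1/40)$ with $1+34\alpha<(1-\alpha)(1+\epsilon)$, and put
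$$
L=\lceil N^\alpha\rceil,\qquad d=L^3,\qquad y=L^6,\qquad T=2L^{34},\qquad n=2^{\lceil N^{1-\alpha}\rceil}.
$$
Throughout, $N$ is large. In particular, $n\ge N^4$ and $\log n\ge L^{35}$.

**Step 1: the kernel.** Draw $r_1,\dots,r_{N-1}$ independently and uniformly from $[L]$. Define
$$
\Phi(x)=\prod_{\text{edges }\{i,j\},\ i<j}(3x_i-x_j)^{L^2}\ \prod_{i<N}(3x_i-x_{i+1})^{r_i}.
$$
Each variable occurs in at most $d_0L^2+2L\le d$ linear factors, so the total degree $M$ is at most $dN$.

By (3), $F=\Phi(\xi)\prod_ig(e_i,\xi_i)$ is a product of real linear forms. These forms define a product kernel of order
$$
m=M+TN\le3L^{34}N\le(\log n)^{1+\epsilon}.
$$
We write it with a signature of order $m$ from $\mathfrak A$, as in Example 1.

**Step 2: few cuts carry the weight.** For $s\in\{\pm1\}^N$, let $t_i=1\{s_i\ne s_{i+1}\}$. Then
$$
W(s):=|\Phi(s)|=2^{\,M+L^2\operatorname{cut}(s)+\sum_ir_it_i}.
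$$
Let $W_*=\max_sW(s)$. Call $s$ *good* if $\operatorname{cut}(s)\ge\mathrm{OPT}-\gamma N$. Comparison with an optimal cut gives
$$
\sum_{s\text{ not good}}W(s)\le2^{N+LN-\gamma L^2N}W_*\le8^{-N}W_*. \tag{8}
$$

We claim that, with probability at least $1/2$ over the $r_i$,
$$
\sum_sW(s)\le2^{1+28N/L}W_*. \tag{9}
$$
Draw $s$ with probability proportional to $W(s)$. Min-entropy is at most Shannon entropy, and $s$ is determined by $s_1$ and the $t_i$. Hence, with entropy measured in bits,
$$
\log_2\Big(\sum_sW(s)/W_*\Big)\le1+\sum_i\operatorname{Ent}(t_i).
$$
Fix all exponents except $r_i$. The odds of $t_i=1$ are then $o\,2^{r_i}$, where $o>0$ does not depend on $r_i$.

Binary entropy is at most $2\sqrt{p(1-p)}$, so a bit with odds $u$ has entropy at most $2\min(u,1/u)^{1/2}$. The sum of this bound over all integers $r_i$ is at most $4/(1-2^{-1/2})<14$. Thus $\mathbb E\operatorname{Ent}(t_i)\le14/L$, and Markov's inequality proves (9). We assume (9) from now on.

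**Step 3: a nearly orthonormal system.** For $s\in\{\pm1\}$ and $0\le b\le d$, define
$$
\varphi_{i,(s,b)}=\frac{e^{-y^2/2}}{\sqrt{b!}}\,\mathcal L_i\Big[\Big(e+\frac{\mathrm isy\xi}T\Big)^T(\xi+\mathrm isy)^b\Big].
$$
We claim that, conditionally on labels in $\mathcal E$,
$$
\text{the Gram matrix has eigenvalues in }[e^{-1/L},e^{1/L}],\qquad\|\varphi_{i,(s,b)}\|_4\le e^{1/L}2^b. \tag{10}
$$

Apply Lemma 5 with $\omega=sy$ and $\Delta=y^2/T$, so that $\eta=O(L^{-5})$. The Gaussian counterpart of $\varphi_{i,(s,b)}$ is then within $O(L^{-5})$ in $L^2$, and within $O(2^bL^{-5})$ in $L^4$, of
$$
e^{\mathrm isyG}\,\mathrm{He}_b(G)/\sqrt{b!}.
$$
By (4), this function has $L^4$ norm at most $3^{b/2}$. For fixed $s$, these functions are orthonormal. For opposite signs, the Hermite generating function gives
$$
\mathbb E\big[e^{2\mathrm iyG}\,\mathrm{He}_b(G)\mathrm{He}_{b'}(G)\big]=e^{-2y^2}\sum_j\binom bj\binom{b'}jj!\,(2\mathrm iy)^{b+b'-2j},
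$$
whose modulus is at most $\exp\{-2y^2+O(d\log y)\}\le L^{-5}$.

Now use Lemma 4 with $D=T+d$. Since $\log n\ge L^{35}$, the second and fourth moments change by at most $L^{-5}$ when we pass back from the Gaussian counterparts. The Gram matrix thus differs from the identity by $O(L^{-5})$ in each entry. It has $O(L^3)$ rows, so the difference has operator norm $O(L^{-2})$. This proves (10).

**Step 4: the expansion.** For $s\in\{\pm1\}^N$ and $\beta\in\{0,\dots,d\}^N$, let $c_{s,\beta}$ be $\sqrt{\beta!}$ times the coefficient of $x^\beta$ in $\Phi(x-\mathrm iys)$. Expand each $g$ by the first expression in (3). In the term indexed by $s$, expand $\Phi$ about $-\mathrm iys$. Then (2) gives the exact identity
$$
U_*:=(2e^{-y^2/2})^N\,\widehat U=\sum_{s,\beta}c_{s,\beta}\prod_i\varphi_{i,(s_i,\beta_i)}.
$$
We have $|c_{s,0}|=y^MW(s)$. The lower eigenvalue bound in (10) therefore gives
$$
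\|U_*\|_2\ge\tfrac12e^{-N/L}y^MW_*. \tag{11}
$$

Each linear factor of $\Phi$ has coefficients of total absolute value $4$, and has modulus at least $2$ at $s$. Also $\sqrt{\beta!}\le d^{|\beta|/2}$. Hence
$$
\sum_\beta2^{|\beta|}|c_{s,\beta}|\le y^MW(s)\Big(1+\frac{4\sqrt d}y\Big)^M\le e^{N/L}y^MW(s). \tag{12}
$$

**Step 5: decoding.** Make all labels active, take $\lambda=e^{1/L}$, and let $\mathcal S=\{(s,\beta):s\text{ is good}\}$. By (9)–(12), the first inequality in Lemma 6 holds with $Q=2^{O(N/L)}$. By (8) and (10)–(12), the remaining terms have total $L^2$ norm on $\mathcal E$ at most
$$
2e^{3N/L}8^{-N}\|U_*\|_2\le(\rho/24)\|U_*\|_2 ,
$$
since $\rho=2^{-O(N^{1-\alpha})}$.

With constant probability, Lemma 6 returns a list that contains a good cut, and we keep the largest cut on the list. The running time is $n^{O(1)}2^{O(N/L)}=2^{O(N^{1-\alpha})}$. Repeating a constant number of times decides 3SAT with bounded error in time $O(2^{s_0^{1-\alpha/2}})$. This contradicts Hypothesis 2. ∎
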